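\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\st}{\,:\,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Maximal quadratic-free sets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An intersection cut for a set $S$ is computed from a convex set with no point
  of $S$ in its interior, and the deepest cuts come from maximal sets of this
  kind. Mu\~noz and Serrano constructed such maximal sets when $S$ is given by
  one quadratic inequality. In this work, we give a short, self-contained proof
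  of their theorem. Maximality follows by evaluating the quadratic form along a
  ray on which it is affine. The rest uses the triangle inequality on the sphere
  and plane trigonometry. The proof needs no separation theorem, no duality, and
  no exposing points or sequences.
\end{abstract}

\section{Introduction}

Suppose that we minimize a linear function over a closed set $S$, and that a
linear relaxation returns a vertex $\bar s \notin S$. The \emph{intersection
cut} of Tuy~\cite{Tuy} and Balas~\cite{Balas} removes $\bar s$ with the help of
an \emph{$S$-free} set, that is, a convex set whose interior misses $S$. This
set must have $\bar s$ in its interior, and enlarging it can only improve the
cut. One therefore looks for $S$-free sets that are \emph{maximal} under
inclusion.

In a quadratically constrained problem, it is enough to handle one constraint
that $\bar s$ violates. After homogenizing and diagonalizing it, the essential
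case is
\begin{equation} \label{eq:S}
  S = \{ (x,y) \in \RR^{n+m} \st \|x\| \leq \|y\|,\ a^\T x + d^\T y = -1 \},
\end{equation}
with $n, m \geq 1$ and $(a,d) \neq 0$. This is the set we study.

\subsection{Literature review}

Mu\~noz and Serrano~\cite{MS} gave explicit maximal $S$-free sets for
\eqref{eq:S}, one for $\|a\| \leq \|d\|$ and one for $\|a\| > \|d\|$. They first
solve two homogeneous versions of the problem. They prove $S$-freeness by
Lagrangian duality, and maximality by finding, for each defining inequality, a
point of $S$ that exposes it or a sequence in $S$ that exposes it at infinity.
The resulting cuts were implemented in~\cite{CMS}.

Mu\~noz, Paat and Serrano later characterized all maximal quadratic-free sets,
in the homogeneous case~\cite{MPS1} and then in general~\cite{MPS2}. These
papers are the closest to ours. The description by non-expansive maps $\Gamma$
and the sets in \eqref{eq:K} below are theirs. So are the conditions in
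Lemmas~\ref{lem:max} and~\ref{lem:free}, which together are essentially the
sufficiency parts of~\cite[Theorems 4 and 5]{MPS2}. Their proof of sufficiency
rests on a general criterion in terms of exposing
sequences~\cite[Theorem 1.4]{MPS1}, on tilting arbitrary valid inequalities, and
on representing those inequalities as conic combinations with bounded
multipliers. Two devices that we use also occur in their work: passing to the
cone over an $S$-free set~\cite[Lemma 1]{MPS2}, and following a great circle
through $-d$ to a zero of $a^\T \Gamma(\beta) + d^\T \beta$~\cite[Lemma 6]{MPS2}.

The idea behind our maximality argument is classical in the theory of copositive
matrices: if $A$ is copositive, $w \geq 0$ and $w^\T A w = 0$, then $Aw \geq 0$;
see~\cite{Baumert,Hildebrand}. We use it with another cone in place of the
orthant.

\subsection{Contribution}

Our contribution is a simpler proof of the main result of~\cite{MS}, namely
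Theorems 8 and 10 in the version of November 2019. They appear here, with the
original sets and conclusions, as Theorems~\ref{thm:case1} and~\ref{thm:case2}.
In the first one, the hypothesis $m > 1$ of~\cite{MS} is not needed.

The main saving is Lemma~\ref{lem:max}. The earlier proofs of maximality must
control every valid inequality that could separate a larger set from suitable
points of $S$. We use only that $\|x\|^2 - \|y\|^2$ is non-negative on the
closed cone over the larger set. Expanding a square then shows that the larger
set satisfies each of the given inequalities. Tangent and asymptotic
inequalities are treated alike, and so are the two cases of the theorem. The
only computation left is Lemma~\ref{lem:formulas}, which turns the formulas
of~\cite{MS} into homogeneous inequalities.

\subsection{Notation}

The norm is Euclidean, $D^k$ is the unit sphere of $\RR^k$, and
$s^+ = \max\{s,0\}$. We write
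\[
  q(x,y) = \|x\|^2 - \|y\|^2, \qquad \ell(x,y) = a^\T x + d^\T y, \qquad
  H = \{ z \in \RR^{n+m} \st \ell(z) = -1 \},
\]
so that $S = \{ z \in H \st q(z) \leq 0 \}$. The interior in the topology of $H$
is denoted by $\inte_H$. For $\lambda \in D^n$, we let $U_\lambda$ be the open
cone $\{ (x,y) \st \|y\| < \lambda^\T x \}$.

\subsection{Outline}

Section~\ref{sec:prelim} contains one lemma for maximality and one for
$S$-freeness. Section~\ref{sec:nonhomo} deduces the two theorems.
Section~\ref{sec:general} recalls how they apply to an arbitrary quadratic
inequality, and Section~\ref{sec:summary} concludes.

\section{Preliminaries} \label{sec:prelim}

Since $S$ lies in a hyperplane, freeness and maximality are understood inside
that hyperplane, as in~\cite{MS}.

\begin{definition}
  A convex set $C \subseteq \RR^{n+m}$ is \emph{$S$-free with respect to $H$} if
  $\inte_H(C \cap H)$ misses $S$. It is \emph{maximal} if, in addition, no convex
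  subset of $H$ with this property strictly contains $C \cap H$.
\end{definition}

The statements in~\cite{MS} name the set $S_{\leq 0} = \{z \st q(z) \leq 0,\
\ell(z) \leq 0\}$ instead of $S$. This makes no difference, because
$S_{\leq 0} \cap H = S$.

Following~\cite{MPS2}, we associate with a map $\Gamma : D^m \to D^n$ the sets
\begin{equation} \label{eq:K}
\begin{split}
  G_\Gamma &= \{ \beta \in D^m \st a^\T \Gamma(\beta) + d^\T \beta \leq 0 \}, \\
  K_\Gamma &= \{ (x,y) \st \beta^\T y \leq \Gamma(\beta)^\T x
              \text{ for all } \beta \in G_\Gamma \}.
\end{split}
\end{equation}
The map $\Gamma$ is \emph{non-expansive} if it is $1$-Lipschitz or,
equivalently, if $\beta^\T \beta' \leq \Gamma(\beta)^\T \Gamma(\beta')$ for all
$\beta, \beta' \in D^m$. In that case, every point $(\Gamma(\beta), \beta)$
belongs to the convex cone $K_\Gamma$.

\subsection{A technique for proving maximality}

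The form $q$ vanishes at $(\Gamma(\beta), \beta)$, so it is affine on every line
with that direction. Its slope is twice the slack of the inequality indexed by
$\beta$.

\begin{lemma} \label{lem:max}
  Let $\Gamma$ be non-expansive and $\inte_H(K_\Gamma \cap H) \neq \emptyset$.
  If a convex set $M \subseteq H$ contains $K_\Gamma \cap H$ and is $S$-free with
  respect to $H$, then $M = K_\Gamma \cap H$.
\end{lemma}

\begin{proof}
  We have $q > 0$ on $\inte_H M$, which is non-empty and hence dense in $M$. By
  homogeneity and continuity, $q \geq 0$ on the closed convex cone
  $\hat M = \cl \{ tz \st t \geq 0,\ z \in M \}$.

  Fix $\beta \in G_\Gamma$ and let $w = (\Gamma(\beta), \beta)$, so that
  $w \in K_\Gamma$ and $\ell(w) \leq 0$. Take any $p \in K_\Gamma \cap H$. For
  $\varepsilon > 0$ we have $w + \varepsilon p \in K_\Gamma$ and
  $\ell(w + \varepsilon p) < 0$, so a positive multiple of $w + \varepsilon p$
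  lies in $K_\Gamma \cap H \subseteq M$. Letting $\varepsilon \to 0$ gives
  $w \in \hat M$. Therefore, for every $z = (x,y) \in M$ and every $t \geq 0$,
  \begin{equation} \label{eq:ray}
    0 \leq q(z + tw) = q(z) + 2t \left( \Gamma(\beta)^\T x - \beta^\T y \right).
  \end{equation}
  Letting $t \to \infty$ gives $\beta^\T y \leq \Gamma(\beta)^\T x$. Hence
  $M \subseteq K_\Gamma$.
\end{proof}

\subsection{A technique for proving $S$-freeness}

For vectors $u, v$ of norm at most one, let
$\delta(u,v) = \arccos(u^\T v) \in [0,\pi]$. Any three such vectors satisfy
\begin{equation} \label{eq:triangle}
  \delta(u,w) \leq \delta(u,v) + \delta(v,w).
\end{equation}
Indeed, this is the triangle inequality for the angles between the unit vectors
\[
  \big(u, \sqrt{1 - \|u\|^2}, 0, 0\big), \qquad
  \big(v, 0, \sqrt{1 - \|v\|^2}, 0\big), \qquad
  \big(w, 0, 0, \sqrt{1 - \|w\|^2}\big).
\]

\begin{lemma} \label{lem:free}
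  Let $\Gamma$ be continuous. If $G_\Gamma = D^m$ or $\|a\| \leq \|d\|$, then
  $K_\Gamma$ is $S$-free with respect to $H$.
\end{lemma}

\begin{proof}
  Suppose that $(x,y) \in S \cap \inte_H(K_\Gamma \cap H)$. Since $K_\Gamma$ is a
  cone and $0 \notin H$, this point is interior to $K_\Gamma$. Thus
  \begin{equation} \label{eq:strict}
    \beta^\T y < \Gamma(\beta)^\T x \quad \text{for all } \beta \in G_\Gamma.
  \end{equation}
  Also $y \neq 0$, because $\|x\| \leq \|y\|$ and $(x,y) \neq 0$. We rescale the
  point so that $\|x\| \leq \|y\| = 1$, which preserves \eqref{eq:strict} and
  $\ell(x,y) < 0$. The inequality in \eqref{eq:strict} fails for $\beta = y$, so
  $y \notin G_\Gamma$. If $G_\Gamma = D^m$, we are done.

  Now let $\|a\| \leq \|d\|$. Dividing $(a,d)$ by $\|d\|$ changes neither
  $G_\Gamma$ nor the sign of $\ell$, so we may take $\|a\| \leq \|d\| = 1$. Then
  $-d \in G_\Gamma$, and $\ell(x,y) < 0$ reads $\delta(y,-d) < \delta(x,a)$. In
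  particular, $y$ and $-d$ are neither equal nor antipodal (which is already
  impossible if $m = 1$). The continuous function
  $a^\T \Gamma(\beta) + d^\T \beta$ is positive at $y$ and non-positive at $-d$,
  so it vanishes at some $\beta$ on the shortest arc of $D^m$ between them. This
  $\beta$ lies in $G_\Gamma$ and satisfies
  $\delta(\beta,-d) = \delta(\Gamma(\beta),a)$. By \eqref{eq:triangle},
  \[
    \delta(y,\beta) = \delta(y,-d) - \delta(\beta,-d)
    < \delta(x,a) - \delta(\Gamma(\beta),a) \leq \delta(x,\Gamma(\beta)).
  \]
  Taking cosines contradicts \eqref{eq:strict}.
\end{proof}

\section{Non-homogeneous quadratics} \label{sec:nonhomo}

We now turn to the sets of Mu\~noz and Serrano. In this section,
$(\bar x, \bar y)$ denotes a point to be separated, that is, a point of $H$ with
$\|\bar x\| > \|\bar y\|$. It belongs to $U_\lambda$ when
$\lambda = \bar x / \|\bar x\|$.

\subsection{Case 1: $\|a\| \leq \|d\|$}

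Here a constant map suffices.

\begin{theorem}[{\cite[Theorem 8]{MS}}] \label{thm:case1}
  Let $\|a\| \leq \|d\|$, $\lambda = \bar x / \|\bar x\|$ and
  $G(\lambda) = \{ \beta \in D^m \st a^\T \lambda + d^\T \beta \leq 0 \}$. Then
  \[
    C_{G(\lambda)} = \{ (x,y) \st -\lambda^\T x + \beta^\T y \leq 0
    \text{ for all } \beta \in G(\lambda) \}
  \]
  is maximal $S$-free with respect to $H$, and
  $(\bar x, \bar y) \in \inte C_{G(\lambda)}$.
\end{theorem}

\begin{proof}
  We have $C_{G(\lambda)} = K_\Gamma$ for the non-expansive map
  $\Gamma \equiv \lambda$. This set contains the open set $U_\lambda$, which
  contains $(\bar x, \bar y) \in H$. Apply Lemmas~\ref{lem:max}
  and~\ref{lem:free}.
\end{proof}

\subsection{Case 2: $\|a\| > \|d\|$}

\subsubsection{Set-up}

After scaling the variables, we have $\|d\| < \|a\| = 1$. Fix
$\lambda \in D^n \setminus \{\pm a\}$. The construction in~\cite{MS} uses the
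functions
\begin{align}
  \phi_\lambda(y) &= \max \{ \lambda^\T x \st \|x\| \leq \|y\|,\
  a^\T x + d^\T y \leq 0 \}, \label{eq:phi} \\
  r(\beta) &=
  \begin{cases}
    0 & \text{if } \lambda^\T a + d^\T \beta \leq 0, \\[2pt]
    \dfrac{d^\T \beta + (\lambda^\T a)\, \phi_\lambda(\beta)}
          {\phi_\lambda(\beta) + (d^\T \beta)(\lambda^\T a)} & \text{otherwise},
  \end{cases} \nonumber
\end{align}
and the set
\begin{equation} \label{eq:C}
  C = \{ (x,y) \st -\lambda^\T x + \nabla \phi_\lambda(\beta)^\T y \leq r(\beta)
  \text{ for all } \beta \in D^m \}.
\end{equation}
We will see that these are well defined and that $C$ agrees on $H$ with a cone
$K_\Gamma$.

\subsubsection{Construction of $\Gamma$}

We rotate $\lambda$ away from $a$ just far enough to make it feasible in
\eqref{eq:phi} for $y = \beta$. The result is the point called $x_\beta$
in~\cite{MS}. Write $\lambda = (\cos\tau)\, a + (\sin\tau)\, b$, where
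$\tau \in (0,\pi)$ and $b$ is a unit vector orthogonal to $a$. For
$\beta \in D^m$, let
\[
  \omega = \omega(\beta) = \max \{ \tau, \delta(\beta,-d) \} \in [\tau,\pi),
  \qquad \Gamma(\beta) = (\cos\omega)\, a + (\sin\omega)\, b.
\]
Then
\begin{equation} \label{eq:feasible}
  a^\T \Gamma(\beta) = \cos\omega \leq -d^\T \beta,
  \quad \text{with equality if } \omega > \tau,
\end{equation}
so $G_\Gamma = D^m$. Moreover, $\Gamma$ is non-expansive, since
\eqref{eq:triangle} gives
\[
  \delta(\Gamma(\beta), \Gamma(\beta')) = |\omega(\beta) - \omega(\beta')|
  \leq |\delta(\beta,-d) - \delta(\beta',-d)| \leq \delta(\beta,\beta').
\]
Next, we express the coefficients of \eqref{eq:C} through the two angles.

\begin{lemma} \label{lem:formulas}
  Let $\beta \in D^m$, $\mu = \frac{\sin\tau}{\sin\omega} > 0$ and
  $\theta = \frac{\sin(\omega - \tau)}{\sin\omega} \geq 0$. Then $\phi_\lambda$
  is differentiable at $\beta$, and
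  \[
    \lambda = \mu \Gamma(\beta) + \theta a, \qquad
    \nabla \phi_\lambda(\beta) = \mu \beta - \theta d, \qquad
    r(\beta) = \theta.
  \]
  Furthermore, $\|\nabla \phi_\lambda(\beta)\| \leq 1$.
\end{lemma}

\begin{proof}
  The first identity follows by comparing the coefficients of $a$ and $b$. By
  \eqref{eq:feasible}, $\theta\, a^\T \Gamma(\beta) = -\theta\, d^\T \beta$.
  Together with $\|d\| < \|a\|$, this gives
  \begin{equation} \label{eq:slack}
    \lambda^\T \Gamma(\beta) = \mu - \theta\, d^\T \beta, \qquad
    \|\mu \beta - \theta d\|^2 \leq \|\mu \Gamma(\beta) + \theta a\|^2 = 1.
  \end{equation}

  If $x$ is feasible in \eqref{eq:phi} for $y = \beta$, then
  $\delta(x,a) \geq \delta(\beta,-d)$, and \eqref{eq:triangle} yields
  $\delta(x,\lambda) \geq (\delta(\beta,-d) - \tau)^+ = \omega - \tau$. The
  feasible point $\Gamma(\beta)$ attains this bound, so
  $\phi_\lambda(\beta) = \lambda^\T \Gamma(\beta) = \cos(\omega - \tau)$. By
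  homogeneity, for all $y \neq 0$,
  \[
    \phi_\lambda(y) = \|y\|\, g\!\left( \frac{d^\T y}{\|y\|} \right),
    \qquad \text{where } g(t) = \cos\big( (\arccos(-t) - \tau)^+ \big).
  \]
  The function $\cos(s^+)$ has derivative $-\sin(s^+)$ at every $s \in \RR$.
  Hence $g$ is differentiable on $(-1,1)$ and $g'(d^\T \beta) = -\theta$. The
  chain rule and \eqref{eq:slack} give
  \[
    \nabla \phi_\lambda(\beta)
    = \big( \phi_\lambda(\beta) + \theta\, d^\T \beta \big) \beta - \theta d
    = \mu \beta - \theta d,
  \]
  and the norm bound follows from \eqref{eq:slack} as well.

  Finally, if $\lambda^\T a + d^\T \beta \leq 0$, then $\omega = \tau$ and
  $r(\beta) = 0 = \theta$. Otherwise $d^\T \beta = -\cos\omega$, and
  \[
    r(\beta)
    = \frac{\cos\tau \cos(\omega - \tau) - \cos\omega}
           {\cos(\omega - \tau) - \cos\omega \cos\tau}
    = \frac{\sin\tau \sin(\omega - \tau)}{\sin\tau \sin\omega} = \theta.
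    \qedhere
  \]
\end{proof}

\subsubsection{$S$-freeness and maximality}

\begin{theorem}[{\cite[Theorem 10]{MS}}] \label{thm:case2}
  Let $\|d\| < \|a\| = 1$ and $\lambda \in D^n \setminus \{\pm a\}$. Then the set
  $C$ in \eqref{eq:C} is maximal $S$-free with respect to $H$. If
  $\lambda = \bar x / \|\bar x\|$, then also $(\bar x, \bar y) \in \inte C$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:formulas}, for every $\beta \in D^m$,
  \[
    r(\beta) + \lambda^\T x - \nabla \phi_\lambda(\beta)^\T y
    = \mu \big( \Gamma(\beta)^\T x - \beta^\T y \big)
      + \theta \big( 1 + a^\T x + d^\T y \big).
  \]
  The last term vanishes on $H$. As $\mu > 0$ and $G_\Gamma = D^m$, we obtain
  $C \cap H = K_\Gamma \cap H$.

  Since $\|\nabla \phi_\lambda(\beta)\| \leq 1$ and $r(\beta) \geq 0$, the open
  set $U_\lambda$ lies in $C$. This proves the claim about $(\bar x, \bar y)$. It
  also shows that $\inte_H(C \cap H) \neq \emptyset$, because
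  $(tb - a, 0) \in U_\lambda \cap H$ for large $t$. Apply Lemmas~\ref{lem:max}
  and~\ref{lem:free}.
\end{proof}

\begin{example}
  The running example of~\cite{MS} has $a = (-1,1)/\sqrt{2}$, $d = 1/\sqrt{2}$
  and $\lambda = (-1,-1)/\sqrt{2}$. Here $\tau = \pi/2$, and $\beta = 1$ gives
  $\omega = 3\pi/4$, $\Gamma(1) = (0,-1)$, $\mu = \sqrt{2}$ and $\theta = 1$. The
  corresponding inequality of $C$ is $x_1 + x_2 + y \leq \sqrt{2}$, which on $H$
  is the same as $y \leq -x_2$. Its boundary line is an asymptote of $S$ and
  contains no point of $S$. Lemma~\ref{lem:max} needs only the direction
  $w = (0,-1,1)$ of this line.
\end{example}

\begin{remark} \label{rmk:pm}
  As observed in~\cite{MS}, the excluded values of $\lambda = \bar x/\|\bar x\|$
  cause no trouble. If $\lambda = a$, then
  $-1 = \|\bar x\| + d^\T \bar y > 0$, which is absurd. If $\lambda = -a$, the
  map $\Gamma \equiv \lambda$ has $G_\Gamma = D^m$, and Lemmas~\ref{lem:max}
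  and~\ref{lem:free} apply to $K_\Gamma = \cl U_\lambda$.
\end{remark}

\section{On arbitrary quadratic inequalities} \label{sec:general}

For completeness, we recall the reduction used in~\cite{MS}. Consider a
quadratic function that takes both signs. Homogenization and diagonalization
identify its domain with a hyperplane $a^\T x + d^\T y + h^\T v = -1$ in
variables $(x,y,v)$, on which the function equals $q(x,y)$.

Variables that appear in no constraint can be dropped. Indeed, a convex set has
the same interior as its closure, and a closed convex set that contains a
non-empty cylinder $P \times \RR^l$ is itself of the form $P' \times \RR^l$. If
$h = 0$, we are thus left with \eqref{eq:S}, which is covered by
Theorems~\ref{thm:case1} and~\ref{thm:case2} and Remark~\ref{rmk:pm}.

If $h \neq 0$, the equation eliminates one coordinate of $v$, and we are left
with $S^h = \{ z \in \RR^{n+m} \st q(z) \leq 0 \}$. The cone $\cl U_\lambda$ is
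$S^h$-free by the Cauchy--Schwarz inequality. If $M \supseteq \cl U_\lambda$ is
$S^h$-free, then $q \geq 0$ on the closed cone generated by $M$, and this cone
contains $w = (\lambda,\beta)$ for all $\beta \in D^m$. Now \eqref{eq:ray} gives
$M \subseteq \cl U_\lambda$, so $\cl U_\lambda$ is maximal.

\section{Summary and future work} \label{sec:summary}

On $H$, each set of Mu\~noz and Serrano is cut out by inequalities of the form
$\nabla q(w)^\T z \geq 0$, where $q(w) = 0$ and $w$ lies in the closed cone over
the set. Every larger $S$-free set inherits such inequalities, and this is the
reason for maximality.

Lemmas~\ref{lem:max} and~\ref{lem:free} hold for all non-expansive maps, so they
also apply to the other sets in~\cite{MPS2}. We have not addressed the converse
proved there, that every full-dimensional maximal $S$-free set has the form
$K_\Gamma \cap H$. It would be interesting to know whether it has an equally
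short proof.

\end{document}
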